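\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[A Cram\'er theorem for non-central sections]{A Cram\'er theorem for non-central sections of isotropic convex bodies}
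\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To every isotropic convex body $K$ in $\R^d$ we attach a norm, of Gaussian mean at most $C\log^3 d$, with the following property. If $\theta$ is a unit vector and $(1+|t|)\|\theta\|\le 1$, then the section of $K$ orthogonal to $\theta$ at distance $|t|L_K$ from the origin has volume $L_K^{-1}(2\pi)^{-1/2}e^{-t^2/2}$ up to a factor $\exp((1+|t|)^3\|\theta\|)$. No symmetry is assumed, and the range of $t$ is optimal up to a power of $\log d$.
\end{abstract}

\maketitle

\section{Introduction}

A convex body $K\subseteq\R^d$, $d\ge2$, is called isotropic if it has volume $1$, its barycenter is the origin, and
\[
\int_K x\otimes x\,\dd x=L_K^2 I
\]
for some $L_K>0$. All central hyperplane sections of such a body have volume comparable to $L_K^{-1}$, see \cite{BGVV14}. By the solution of the slicing problem \cite{KL25}, $L_K$ is comparable to $1$.

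Much less is known about sections far from the origin. For symmetric $K$, Melbourne, Tkocz and Wyczesany \cite{MTW26} found the best dimension-free lower bound at distance $\sqrt3L_K$. Jakimiuk, Murawski and Nayar \cite{JMN26} found it at every distance $tL_K$ with $t\le\sqrt3$. A bound that ignores the direction cannot go further, because $\sqrt3L_K$ is the distance from the center of the cube to its facets.

The cube also suggests what happens beyond $\sqrt3$. Let $\varphi(t)=(2\pi)^{-1/2}e^{-t^2/2}$. The coordinates of a uniform point of the cube are independent, so the classical method of Cram\'er and Richter \cite{R57} applies. It shows that the section with unit normal $\theta$ at distance $|t|L_K$ has volume
\[
L_K^{-1}\varphi(t)\exp\big(O((1+|t|)^3\|\theta\|_\infty)\big)
\]
as long as $(1+|t|)\|\theta\|_\infty$ is small. Thus one norm determines both a range in which the sections are Gaussian and the accuracy within that range. This norm is small on most of the sphere, since $\E\|G\|_\infty\le C\sqrt{\log d}$. Here and below $G$ is a standard Gaussian vector in $\R^d$, and $C$, $c$ and the constants in $O(\cdot)$ are universal.

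For general bodies, Gaussian behavior is known in a \emph{random} direction. This is Klartag's central limit theorem \cite{K07}. Pointwise versions, valid for $|t|$ up to a small power of $d$, are due to Sodin \cite{S07} and to Eldan and Klartag \cite{EK08}, and recent work on the average rate includes \cite{H26,K26}. Estimates in \emph{prescribed} directions were obtained by Meckes and Meckes \cite{MM07} and by Klartag \cite{K09} for bodies with many reflection symmetries. Their errors are additive, so they do not detect very small sections.

We show that the picture described for the cube holds for every convex body.

\begin{theorem}\label{thm:slice}
For every isotropic convex body $K\subseteq\R^d$ there is a norm $\|\cdot\|$ on $\R^d$ with
\[
\E\|G\|\le C\log^3d
\]
such that the following holds. If $\theta$ is a unit vector, $t\in\R$ and $(1+|t|)\|\theta\|\le1$, then the hyperplane $H=\theta^\perp+tL_K\theta$ satisfies
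\[
\varphi(t)\,e^{-(1+|t|)^3\|\theta\|}\le L_K\vol_{d-1}(K\cap H)\le\varphi(t)\,e^{(1+|t|)^3\|\theta\|}.
\]
\end{theorem}

Hence the section is asymptotically equal to $L_K^{-1}\varphi(t)$ when $1+|t|=o(\|\theta\|^{-1/3})$, and the exponent $-t^2/2$ remains asymptotically correct for $1\ll|t|\ll\|\theta\|^{-1}$. The theorem says nothing about directions with $\|\theta\|>1$, but these are rare. The average of the norm over the sphere is at most $Cd^{-1/2}\log^3d$. Moreover, for any orthonormal basis $(e_i)$, any coefficients $\theta_i$ and independent random signs $\e_i$, the contraction principle gives
\begin{equation}\label{eq:signs}
\E\Big\|\sum_i\e_i\theta_ie_i\Big\|\le\sqrt{\pi/2}\,\max_i|\theta_i|\ \E\|G\|.
\end{equation}
So for most choices of signs every isotropic body obeys the classical estimate for the cube, with $\|\theta\|_\infty$ multiplied by $C\log^3d$. The condition also passes to linear combinations: if $k$ orthonormal vectors have norm at most $\e$, then \emph{every} unit vector in their span has norm at most $\e\sqrt k$.

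\begin{remark}
The factor $\log^3d$ cannot be replaced by $o(\sqrt{\log d})$, and we do not determine the best power. The range of $t$ is optimal up to a factor $C\log^3d$. The same is true of the error term in the log-concave setting below. These claims are proved in Section \ref{sec:sharp}. For symmetric bodies one may expect the smaller error $(1+|t|)^4\|\theta\|^2$, which we do not prove.
\end{remark}

If $X$ is uniform on $L_K^{-1}K$, then $X$ is log-concave and isotropic in the probabilistic sense, that is, centered with identity covariance. The density of $\ip X\theta$ is
\[
f_\theta(t)=L_K\vol_{d-1}\big(K\cap(\theta^\perp+tL_K\theta)\big).
\]
We work with an arbitrary isotropic log-concave vector $X$ and write $f_\theta$ for the upper semicontinuous density of $\ip X\theta$. Let
\[
\Lambda(u)=\log\E e^{\ip uX},\qquad \Lambda_\theta(x)=\Lambda(x\theta).
\]
The set $\{\Lambda<\infty\}$ is open, since integrable log-concave functions decay exponentially. Let $Z_p(X)$ be the convex body with support function $v\mapsto(\E|\ip Xv|^p)^{1/p}$. Theorem \ref{thm:slice} is a special case of part (c) of the next result.

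\begin{theorem}\label{thm:main}
Let $X$ be an isotropic log-concave random vector in $\R^d$, $d\ge2$. There is a norm $\|\cdot\|$ with $\E\|G\|\le C\log^3d$ which has the following properties.
\begin{enumerate}[(a)]
\item For all $u,v\in\R^d$ with $\Lambda(u)<\infty$,
\[
|\ip{\nabla\Lambda(u)-u}{v}|\le\|v\|\big(1+|u|^2+\ip{u}{\nabla\Lambda(u)}\big).
\]
\item For all $p\ge1$ and $v\in\R^d$,
\[
(\E|\ip Xv|^p)^{1/p}\le C\big(\sqrt p\,|v|+p\|v\|\big).
\]
Consequently, for $r\ge1$ the body $Z_p(X)$ can be covered by $\exp(Cpr^{-2}\log^6d)$ Euclidean balls of radius $Cr\sqrt p$.
\item For every unit vector $\theta$ and every $t$ with $(1+|t|)\|\theta\|\le1$,
\[
\left|\log\frac{f_\theta(t)}{\varphi(t)}\right|\le(1+|t|)^3\|\theta\|.
\]
\end{enumerate}
\end{theorem}

For independent coordinates, part (b) holds with $\|\cdot\|_\infty$ by Bernstein's inequality, see also \cite{GK95}. The covering estimate involves the dimension only through $\log d$, whereas the corresponding estimate in \cite{GSTV15} has a term $d/r^2$ in the exponent.

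The main work is in part (a). We use Eldan's stochastic localization \cite{E13}, in the form of \cite{LV24}, together with the parallel coupling of Klartag and Lehec \cite{KL25b}. The vector $\nabla\Lambda(u)-u$ turns out to be an average of Taylor remainders of the barycenter map. The two coupled processes may drift very far apart, and the key Lemma \ref{lem:far} shows that they can do so only in few ways.

We rely on two recent results, stated precisely in \eqref{eq:third} and \eqref{eq:KLS}. The first is the dimension-free bound on third moments \cite{CK26,L26,B26}. The second, needed only for (c), is the solution of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL26,BK26,SZ26}.

Section \ref{sec:sharp} contains the examples and Section \ref{sec:loc} sets up the localization. Parts (a), (b) and (c) of Theorem \ref{thm:main} are then proved in Sections \ref{sec:a}, \ref{sec:b} and \ref{sec:c}.

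\section{Sharpness}\label{sec:sharp}

We start with a formula that will also be needed later. If $\Lambda_\theta'(x)=t$, then $y\mapsto e^{x(t+y)-\Lambda_\theta(x)}f_\theta(t+y)$ is a centered log-concave density with variance $\Lambda_\theta''(x)$. The value of such a density at $0$ is comparable to the inverse of its standard deviation \cite{F99}. Therefore
\begin{equation}\label{eq:tilt}
\log f_\theta(t)=\Lambda_\theta(x)-xt-\tfrac12\log\Lambda_\theta''(x)+O(1).
\end{equation}

Let $\|\cdot\|$ be any norm and put $W=\E\|G\|$. Suppose first that $X$ is uniform on $[-\sqrt3,\sqrt3]^d$. Since $f_{e_i}(2)=0$, the conclusion of Theorem \ref{thm:main}(c) forces $\|e_i\|>1/3$ for all $i$. Then
\[
W\ge\tfrac13\E\|G\|_\infty\ge c\sqrt{\log d}.
\]
Next, by \eqref{eq:signs}, for every $k\le d$ there is a vector $\theta=k^{-1/2}\sum_{i\le k}\pm e_i$ with $\|\theta\|\le\sqrt{\pi/2}\,W/\sqrt k$. The function $f_\theta$ vanishes beyond $\sqrt{3k}$, and in particular at $t=3W/\|\theta\|$. So the range of $t$ cannot be enlarged by more than a factor of order $W$.

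Now let the coordinates of $X$ be independent centered standard exponential variables. Let $\xi_1,\dots,\xi_k$ be independent and equal to $2$ or $-1$ with probabilities $1/3$ and $2/3$. Then $\E\xi_i=0$ and $\E\xi_i^3=2$, and symmetrization and \eqref{eq:signs} give $\E\|\sum\xi_ie_i\|\le CW$. For large $k$, normalizing a suitable realization gives a unit vector $\theta$ with
\[
\|\theta\|\le\frac{CW}{\sqrt k},\qquad\|\theta\|_\infty\le\frac2{\sqrt k},\qquad\sum_i\theta_i^3\ge\frac1{8\sqrt k}.
\]
For $|x|\le\sqrt k/4$ we have $\Lambda_\theta(x)=\frac{x^2}2+\frac{x^3}3\sum\theta_i^3+O(x^4/k)$ and $\frac49\le\Lambda_\theta''(x)\le4$. Thus \eqref{eq:tilt} yields, for $Ck^{1/6}\le t\le c\sqrt k$,
\[
\log\frac{f_\theta(t)}{\varphi(t)}=\frac{t^3}3\sum_i\theta_i^3+O\Big(1+\frac{t^4}k\Big)\ge\frac{c'}{W}\,t^3\|\theta\|.
\]
So the error term in (c) cannot be reduced by more than a factor of order $W$.

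\section{Localization scheme}\label{sec:loc}

Put $\ell=1+\log d$. For $S\subseteq\R^d$ let $w(S)=\E\sup_{x\in S}\ip xG$. This quantity is translation invariant, and the diameter of $S$ is at most $\sqrt{2\pi}\,w(S)$. We use three standard facts, see \cite{LT91}.
\begin{enumerate}[(G1)]
\item If $S$ is $\e$-separated, then $\log|S|\le Cw(S)^2/\e^2$.
\item If $F:\R^d\to\R^d$ is $L$-Lipschitz, then $w(F(S))\le Lw(S)$.
\item If $F_1,\dots,F_N:\R^d\to\R$ are $L$-Lipschitz, then $\PP(F_j(G)\ge\E F_j(G)+Lx)\le e^{-x^2/2}$ for $x>0$, and
\[
\E\max_jF_j(G)\le\max_j\E F_j(G)+L\sqrt{2\log N}.
\]
\end{enumerate}
We also use the fact that every isotropic log-concave vector $X$ satisfies
\begin{equation}\label{eq:third}
\|\E\ip Xv\,X\otimes X\|_{\HS}^2\le8|v|^2,\qquad v\in\R^d.
\end{equation}
See \cite[Theorem 1.2 and the proof of Theorem 1.1]{L26}, or \cite[(11)]{BKL26}.

In this section and the next one, $t$ denotes time and $\mu$ is a compactly supported log-concave probability measure with a density. For $t\ge0$ and $y\in\R^d$ let $\mu_{t,y}$ be the probability measure proportional to $e^{\ip yx-t|x|^2/2}\mu(\dd x)$. Let $a(t,y)$ be its barycenter and $A(t,y)$ its covariance matrix, and set
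\[
z(t,y)=y-t\,a(t,y),\qquad H_i(t,y)=\partial_{y_i}A(t,y).
\]
We have $\nabla_ya=A$, and $0\preceq tA\preceq I$ by the Brascamp--Lieb inequality. Hence $z(t,\cdot)$ is monotone and $1$-Lipschitz, and so is $a(t,\cdot)$ for $t\ge1$. The matrices $H_i$ form the third centered moment tensor of $\mu_{t,y}$, which is symmetric. After a linear change of variables, \eqref{eq:third} gives
\begin{equation}\label{eq:H}
\Big\langle\sum_iH_i^2v,v\Big\rangle=\Big\|\sum_iv_iH_i\Big\|_{\HS}^2\le8\|A\|_{\op}^3|v|^2.
\end{equation}

Given a Brownian motion $B$, a starting time $t_0$ and a starting point, consider
\begin{equation}\label{eq:sde}
\dd y_t=a(t,y_t)\dd t+\dd B_t.
\end{equation}
The drift is Lipschitz in $y$, so this equation has a unique solution for each continuous path $B$. Write $a_t,A_t,z_t,H_{i,t}$ for the values of the above functions at $(t,y_t)$. The usual equations of stochastic localization \cite{LV24,KL25b} read
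\begin{equation}\label{eq:ito}
\dd a_t=A_t\dd B_t,\qquad\dd A_t=\sum_iH_{i,t}\dd B^i_t-A_t^2\dd t,\qquad\dd z_t=(I-tA_t)\dd B_t,
\end{equation}
where the third follows from the first. Since $a$, $A$ and $H_i$ are bounded, all stochastic integrals below are true martingales.

\begin{lemma}\label{lem:cov}
Let $\tau$ be a stopping time such that $\|A_t\|_{\op}\le\lambda$ on $[t_0,\tau]$, and let $N_t=A_t-A_{t_0}+\int_{t_0}^tA_r^2\dd r$. Then for $h,\e>0$
\[
\PP\Big(\sup_{t_0\le t\le\tau\wedge(t_0+h)}\|N_t\|_{\op}\ge\e\Big)\le2d\exp\Big(-\frac{\e^2}{16\lambda^3h}\Big).
\]
\end{lemma}
\begin{proof}
This is the standard matrix martingale estimate. The second derivative of $N\mapsto\tr e^N$ in a symmetric direction $H$ is at most $\tr(e^NH^2)$. By \eqref{eq:H} and It\^o's formula, $e^{-4x^2\lambda^3(t-t_0)}\tr e^{xN_t}$ is therefore a supermartingale up to time $\tau$, for every real $x$. Apply the maximal inequality with $x=\pm\e/(8\lambda^3h)$.
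\end{proof}

From now on $\alpha=10^{-5}/\ell$. Since $A_t\preceq A_{t_0}+N_t$, Lemma \ref{lem:cov} with $\lambda=3\alpha$, $h=2$ and $\e=\alpha$ shows that
\begin{equation}\label{eq:typical}
\|A_{t_0}\|_{\op}\le2\alpha\quad\Longrightarrow\quad\PP\Big(\sup_{t_0\le t\le t_0+2}\|A_t\|_{\op}\ge\|A_{t_0}\|_{\op}+\alpha\Big)\le d^{-10}.
\end{equation}

For two points $y,y'$ and a time $t$ we write $\Delta y=y'-y$ and $\Delta a=a(t,y')-a(t,y)$, and we define $\Delta z$ and $\Delta A$ in the same way. Let $\bar A$ be the average of $A(t,\cdot)$ over the segment $[y,y']$. Then $\Delta a=\bar A\Delta y$ and $\Delta z=(I-t\bar A)\Delta y$, so
\begin{equation}\label{eq:mono}
J:=\ip{\Delta z}{\Delta a}\ge0,\qquad\ip{\Delta z}{\Delta y}=|\Delta z|^2+tJ.
\end{equation}

\begin{lemma}\label{lem:pair}
Let $y_t,y_t'$ be solutions of \eqref{eq:sde} driven by the same Brownian motion and started from fixed points at time $t_0$. Then for $t\ge t_0$
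\[
\E\int_{t_0}^tr\|\Delta A_r\|_{\HS}^2\dd r\le J_{t_0},\qquad\E\ip{\Delta z_t}{\Delta y_t}\le|\Delta z_{t_0}|^2+tJ_{t_0}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:ito} we have $\dd\Delta a_t=\Delta A_t\dd B_t$ and $\dd\Delta z_t=-t\Delta A_t\dd B_t$. Hence
\[
\E J_t=J_{t_0}-\E\int_{t_0}^tr\|\Delta A_r\|_{\HS}^2\dd r,\qquad\E|\Delta z_t|^2=|\Delta z_{t_0}|^2+\E\int_{t_0}^tr^2\|\Delta A_r\|_{\HS}^2\dd r.
\]
Both claims follow from \eqref{eq:mono}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(\emph{a})}\label{sec:a}

For $s\in[1,2]$ define the energy of a pair of points by
\[
\mc E_s(y,y')=1+\ip{\Delta z}{\Delta y}+\|\Delta A\|_{\HS}^2,
\]
with all differences taken at time $s$. For fixed $s$ and $y$, and for $q\ge1$, let
\[
S_q=\{y':\mc E_s(y,y')\le q\}.
\]
This set may have diameter much larger than $\sqrt q$. We show that it is nevertheless covered by few balls of radius $C\sqrt q$.

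\begin{lemma}\label{lem:far}
Let $s\in[1,2]$, $\|A(s,y)\|_{\op}\le2\alpha$ and $q\ge1$. There is a set $T\subseteq S_q$ containing $y$ such that
\[
|T|\le e^q,\qquad w(T)\le Cq,\qquad S_q\subseteq T+C\sqrt q\,B_2^d.
\]
\end{lemma}
\begin{proof}
We claim that every finite set $T=\{y^1,\dots,y^N\}\subseteq S_q$ containing $y$ satisfies
\begin{equation}\label{eq:width}
w(T)\le C(q+\log N).
\end{equation}
This suffices. Indeed, if $C'$ is large, then by (G1) and \eqref{eq:width} no such set with $\lceil e^q\rceil$ points is $C'\sqrt q$-separated. A maximal $C'\sqrt q$-separated subset of $S_q$ containing $y$ then has all three properties.

Put $h_j=a(s,y^j)-a(s,y)$ and $F(x)=\max_j\ip{h_j}x$. For a path $W$ on $[s,s+1]$, solve \eqref{eq:sde} from $(s,y)$ with driving path $W$, and let $Z(W)=z_{s+1}-z_s$. We estimate $\E F(Z(W))$ from both sides when $W$ is a Brownian motion.

\emph{Lower bound.} We compare a martingale with a Gaussian vector, as in \cite{EL14}. Let $\tau$ be the first time at which $\|A_t\|_{\op}=3\alpha$. Put $Q_t=I-tA_t$ for $t<\tau$ and $Q_t=I$ afterwards, and let $Z'=\int_s^{s+1}Q_t\dd W_t$. Then $Q_t^2\succeq I/4$. It\^o's formula, applied to the convex functions $x\mapsto\E F(x+\frac12\sqrt{s+1-t}\,G)$, gives $\E F(Z')\ge\frac12\E F(G)$.

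By \eqref{eq:typical} we have $\E|Z(W)-Z'|^2\le d\,\PP(\tau\le s+1)\le d^{-9}$. One of the $h_j$ is zero, so the Lipschitz constant of $F$ is at most $\sqrt{2\pi}\,\E F(G)$. It follows that
\begin{equation}\label{eq:lower}
\E F(Z(W))\ge\tfrac14\E F(G).
\end{equation}

\emph{Upper bound.} Let $j(W)$ be the first index at which the maximum in $F(Z(W))$ is attained, and let $p_j=\PP(j(W)=j)$. We use Talagrand's transport inequality on Wiener space \cite{FU04}. It implies that a Brownian motion $W$ on a unit interval, conditioned on an event of probability $p$, can be coupled with a Brownian motion $B$ so that $\E\sup_t|W_t-B_t|^2\le2\log(1/p)$.

Apply this to each event $\{j(W)=j\}$ and mix the couplings with weights $p_j$. We obtain two Brownian motions $W$ and $B$ on $[s,s+1]$ such that
\[
B\text{ is independent of }j=j(W),\qquad\E\sup_t|W_t-B_t|^2\le2\log N.
\]
Consider three solutions of \eqref{eq:sde} on $[s,s+1]$:
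\begin{itemize}
\item $y_t$ starts from $y$ and is driven by $B$;
\item $\hat y_t$ starts from $y$ and is driven by $W$;
\item $y'_t$ starts from $y^j$ and is driven by $B$.
\end{itemize}
At time $s+1$, let $\delta a,\delta z$ be the differences for the pair $(y_t,\hat y_t)$, and let $\Delta a,\Delta z$ be those for the pair $(y_t,y'_t)$. Gronwall's lemma gives $|\hat y_{s+1}-y_{s+1}|\le e\sup_t|W_t-B_t|$, so
\[
\E|\delta a|^2+\E|\delta z|^2\le C\log N.
\]
Conditionally on $j$, Lemma \ref{lem:pair} applies to $(y_t,y_t')$. Together with \eqref{eq:mono} it gives
\[
\E|\Delta z|^2+\E\ip{\Delta z}{\Delta a}\le3q,\qquad\E|\Delta a-h_j|^2=\E\int_s^{s+1}\|\Delta A_r\|^2_{\HS}\dd r\le q.
\]
Now \eqref{eq:mono} for the points $y'_{s+1}$ and $\hat y_{s+1}$ says that $\ip{\delta z-\Delta z}{\delta a-\Delta a}\ge0$. Equivalently,
\[
\ip{\delta z}{h_j}\le\ip{\delta z-\Delta z}{\delta a}+\ip{\Delta z}{\Delta a}-\ip{\delta z}{\Delta a-h_j}.
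\]
By the Cauchy--Schwarz inequality, the right side has expectation at most $C(q+\log N)$. On the left side $\delta z=Z(W)-Z(B)$, where $Z(B)$ is centered and independent of $j$. Hence
\[
\E F(Z(W))=\E\ip{\delta z}{h_j}\le C(q+\log N).
\]
By \eqref{eq:lower}, the set $\{h_j\}$ has width at most $C(q+\log N)$. Finally, the vectors $y^j-y-sh_j=z(s,y^j)-z(s,y)$ have length at most $\sqrt q$, so they form a set of width at most $\sqrt{2q\log N}$. This proves \eqref{eq:width}.
\end{proof}

The next lemma controls the covariance inside a single ball. The center of the ball is arbitrary.

\begin{lemma}\label{lem:near}
For all $s\in[1,2]$, $y\in\R^d$ and $\rho\ge1$,
\[
\E\sup_{|v|\le\rho}\big|(A(s,y+v)-A(s,y))G\big|\le C\rho\,\ell^{3/2}.
\]
\end{lemma}
\begin{proof}
Let $\mc M=\{A(s,y+v)-A(s,y):|v|\le\rho\}$. Its elements have operator norm at most $1$ and, by \eqref{eq:H}, Hilbert--Schmidt norm at most $\sqrt8\rho$. We first bound the covering numbers of $\mc M$ in the operator norm. The argument adapts the proof of the dual Sudakov inequality by Gaussian shifts \cite[Section 3.3]{LT91}.

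Let $\eta\in(0,1]$ and $h=\alpha\eta^2$. Let $y^v_t$ solve \eqref{eq:sde} from $(s,y+v)$, and let $P_v$ be the law of $y^v_{s+h}$. By Lemma \ref{lem:cov} with $\lambda=1$ and $\e=\eta/4$, the set
\[
E_v=\{x:\|A(s+h,x)-A(s,y+v)\|_{\op}<\eta/2\}
\]
satisfies $P_v(E_v)\ge1/2$.

The process $y^v_t-(1-\frac{t-s}h)v$ starts from $y$ and ends at $y^v_{s+h}$. It solves \eqref{eq:sde} with an additional drift of length at most $\rho+\rho/h\le2\rho/h$. By Girsanov's theorem, the relative entropy of $P_v$ with respect to $P_0$ is at most $2\rho^2/h$. The entropy inequality now gives
\[
P_v(E_v)\log\frac1{P_0(E_v)}\le\frac{2\rho^2}h+\log2,
\]
so $P_0(E_v)\ge\exp(-C\rho^2\ell/\eta^2)$. Matrices at distance at least $\eta$ give disjoint sets $E_v$. Therefore $\mc M$ contains an $\eta$-net with at most $\exp(C\rho^2\ell/\eta^2)$ elements.

Take such nets for $\eta=2^{-k}$, $k=1,\dots,k_0$, where $k_0=\lceil\log_2d\rceil$, and take $\{0\}$ for $k=0$. Write each $M\in\mc M$ as a telescoping sum of differences of its successive approximations, plus a remainder of operator norm at most $1/d$.

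At level $k$ there are at most $\exp(C\rho^2\ell4^k)$ differences $D$. They satisfy $\|D\|_{\op}\le3\cdot2^{-k}$ and $\E|DG|\le\|D\|_{\HS}\le C\rho$. Hence $\E\max_D|DG|\le C\rho\sqrt\ell$ by (G3). Summing over the $k_0\le C\ell$ levels finishes the proof.
\end{proof}

We combine the two lemmas to bound the Taylor remainder of the barycenter map.

\begin{proposition}\label{prop:static}
Let $s\in[1,2]$ and $\|A(s,y)\|_{\op}\le2\alpha$. Put
\[
R(y')=a(s,y')-a(s,y)-A(s,y)(y'-y),\qquad\mc N_{s,y}(g)=\sup_{y'\in\R^d}\frac{\ip{R(y')}g}{\mc E_s(y,y')}.
\]
Then $\mc N_{s,y}$ is $C$-Lipschitz and $\E\mc N_{s,y}(G)\le C\ell^{3/2}$.
\end{proposition}
\begin{proof}
Fix $q\ge1$. Let $T=\{y^j\}$ be the set from Lemma \ref{lem:far} and let $\rho=C\sqrt q\ge1$ be its covering radius. The derivative of $R$ is $A(s,\cdot)-A(s,y)$, so $R$ is $1$-Lipschitz. For $|y'-y^j|\le\rho$ we also get
\[
\ip{R(y')}G\le\ip{R(y^j)}G+\rho\,\Psi_j(G),\qquad\Psi_j(g)=\sup_{|v|\le\rho}\big|(A(s,y^j+v)-A(s,y))g\big|.
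\]
Each $\Psi_j$ is $1$-Lipschitz. Since $\|A(s,y^j)-A(s,y)\|_{\HS}\le\sqrt q$, Lemma \ref{lem:near} gives $\E\Psi_j(G)\le C\sqrt q\,\ell^{3/2}$. From (G2), (G3) and $|T|\le e^q$ we conclude that
\[
w(R(S_q))\le Cq\,\ell^{3/2}.
\]
Moreover, $S_q$ has diameter at most $Cq$ and $R(y)=0$, so $R(S_q)\subseteq CqB_2^d$. This bounds the supremum over the points with $q/2<\mc E_s(y,y')\le q$.

Only $C\ell$ dyadic values of $q$ are needed for the points of energy at most $3d$. We treat all the remaining points at once. Suppose that $q=\mc E_s(y,y')>3d$, and let $y''=y+\frac dq(y'-y)$. Monotonicity of $z(s,\cdot)$ gives
\[
\ip{z(s,y'')-z(s,y)}{y''-y}\le\frac dq\ip{\Delta z}{\Delta y}\le d.
\]
The Hilbert--Schmidt term in the energy never exceeds $d$, so $y''\in S_{3d}$. Since $|\Delta z|\le\sqrt q$,
\[
\frac{R(y')}q=\Big(\frac Is-A(s,y)\Big)\frac{\Delta y}q-\frac{\Delta z}{sq}\ \in\ \Big(\frac Is-A(s,y)\Big)\frac{S_{3d}-y}d+\frac1{\sqrt d}B_2^d.
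\]
Lemma \ref{lem:far} gives $w(S_{3d})\le Cd$. So the set on the right, which contains $0$, has width and radius at most $C$.

Thus all the vectors $R(y')/\mc E_s(y,y')$ lie in a union of $C\ell$ subsets of $CB_2^d$, each of width at most $C\ell^{3/2}$. It remains to apply (G3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Note that $\ip u{\nabla\Lambda(u)}\ge0$ by convexity. We show that the set
\[
V=\left\{\frac{\nabla\Lambda(u)-u}{1+|u|^2+\ip u{\nabla\Lambda(u)}}:\ \Lambda(u)<\infty\right\}
\]
satisfies $w(V)\le C\ell^3$. Since $0\in V$, the formula
\[
\|v\|_{(a)}=\sup_{x\in V}|\ip xv|+\frac{|v|}{\sqrt d}
\]
then defines a norm for which (a) holds and $\E\|G\|_{(a)}\le C\ell^3$.

It is enough to bound the width of finite subsets of $V$. If we condition $X$ on a large ball and restore isotropy, the gradients of the resulting log-Laplace transforms converge pointwise to $\nabla\Lambda$ on $\{\Lambda<\infty\}$. So we may assume that $X$ is bounded.

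Let $\mu$ be the law of $\sqrt\alpha X$. Then $a(0,0)=0$, $A(0,0)=\alpha I$ and $a(0,u)=\sqrt\alpha\,\nabla\Lambda(\sqrt\alpha u)$. Put $D(u)=1+|u|^2+\ip u{a(0,u)}$. We shall prove that
\begin{equation}\label{eq:goal}
\E\sup_u\frac{\ip{a(0,u)-\alpha u}G}{D(u)}\le C\ell^{3/2}.
\end{equation}
Rescaling then gives $w(V)\le C\alpha^{-3/2}\ell^{3/2}\le C\ell^3$.

Let $y_t$ and $y'_t$ solve \eqref{eq:sde} with $y_0=0$ and $y'_0=u$, driven by the same Brownian motion $B$, independent of $G$. Set
\[
R_t=\Delta a_t-A_t\Delta y_t,\qquad\frac{\dd}{\dd t}U_t=U_tA_t,\quad U_0=I.
\]
Since $\dd\Delta y_t=\Delta a_t\dd t$, equations \eqref{eq:ito} show that the drift of $R_t$ is
\[
A_t^2\Delta y_t-A_t\Delta a_t=-A_tR_t.
\]
Hence $U_tR_t$ is a martingale. Let $\tau$ be the first time at which $\|A_t\|_{\op}=2\alpha$. For $s\in[1,2]$ we have $\|U_{s\wedge\tau}\|_{\op}\le2$ and
\begin{equation}\label{eq:repr}
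a(0,u)-\alpha u=R_0=\E_B\,U_{s\wedge\tau}R_{s\wedge\tau}.
\end{equation}
Note that $y_t$, $U_t$ and $\tau$ do not depend on $u$.

We need a crude bound on $R_{s\wedge\tau}$. The relative entropy of $\mu_{0,u}$ with respect to $\mu$ is at most $\ip u{a(0,u)}$. By Borell's lemma \cite{BGVV14} we have $\int e^{c|x|/\sqrt d}\dd\mu\le2$, so the entropy inequality gives $\int|x|\dd\mu_{0,u}\le C\sqrt d\,D(u)$. Borell's lemma for $\mu_{0,u}$ improves this to $\int|x|^2\dd\mu_{0,u}\le Cd\,D(u)^2$.

By \eqref{eq:ito}, $|a_t|^2+\tr A_t$ is a martingale along any solution. Doob's inequality therefore gives $\E\sup_t|\Delta a_t|^2\le Cd\,D(u)^2$. Since $|\Delta y_t|\le|u|+2\sup_r|\Delta a_r|$ for $t\le2$, we obtain
\begin{equation}\label{eq:crude}
\E|R_{s\wedge\tau}|^2\le Cd\,D(u)^2.
\end{equation}

Consider the event
\[
\mc G_s=\big\{\tau>s,\ \mc N_{s,y_s}(U_s^TG)\le C_1\ell^{3/2}\big\},
\]
which does not depend on $u$. Conditionally on $B$, and on $\{\tau>s\}$, we can use Proposition \ref{prop:static} with (G2) and (G3). Together with \eqref{eq:typical} this shows that $\PP(\mc G_s^c)\le2d^{-10}$ for a large enough $C_1$.

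On $\mc G_s$ we have $\ip{U_sR_s}G\le C_1\ell^{3/2}\mc E_s(y_s,y_s')$. So by \eqref{eq:repr} and \eqref{eq:crude}, for every $u$,
\[
\ip{a(0,u)-\alpha u}G\le C_1\ell^{3/2}\,\E_B\mc E_s(y_s,y_s')+C\sqrt d\,D(u)\,|G|\,\PP_B(\mc G_s^c)^{1/2}.
\]
Lemma \ref{lem:pair} with $t_0=0$ gives $\int_1^2\E_B\mc E_s(y_s,y_s')\dd s\le3D(u)$. Integrating over $s\in[1,2]$, we get
\[
\sup_u\frac{\ip{a(0,u)-\alpha u}G}{D(u)}\le3C_1\ell^{3/2}+C\sqrt d\,|G|\int_1^2\PP_B(\mc G_s^c)^{1/2}\dd s.
\]
The last term has expectation at most $Cd^{-4}$, and \eqref{eq:goal} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(\emph{b})}\label{sec:b}

Let $\theta$ be a unit vector and let $\beta\ge\|\theta\|_{(a)}$. Part (a) with $u=x\theta$ and $v=\theta$ gives
\[
|\Lambda_\theta'(x)-x|\le\beta(1+2x^2)+\beta|x|\,|\Lambda_\theta'(x)-x|
\]
wherever $\Lambda_\theta$ is finite. For $|x|\le1/(2\beta)$ the last term can be absorbed, and we obtain
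\begin{equation}\label{eq:real}
|\Lambda_\theta'(x)-x|\le4\beta(1+x^2),\qquad\Big|\Lambda_\theta(x)-\frac{x^2}2\Big|\le4\beta(|x|+|x|^3).
\end{equation}
The part of the interval $|x|\le1/(2\beta)$ on which $\Lambda_\theta$ is finite is relatively open. It is also closed, by \eqref{eq:real} and Fatou's lemma. So \eqref{eq:real} holds on the whole interval, and in particular
\begin{equation}\label{eq:subg}
\Lambda_\theta(x)\le2+3x^2,\qquad|x|\le1/(2\beta).
\end{equation}

Take $x=\min(\sqrt p,1/(2\beta))$. The inequality $|y|^p\le(p/x)^pe^{x|y|}$ gives
\[
\E|\ip X\theta|^p\le2(p/x)^pe^{2+3p}.
\]
This is the moment bound in (b), for $\|\cdot\|_{(a)}$ and hence for any larger norm.

Let $V'$ be the convex body with support function $\|\cdot\|_{(a)}$. We have shown that
\[
Z_p(X)\subseteq C\sqrt p\,B_2^d+CpV'.
\]
Since $w(V')\le C\ell^3$, (G1) shows that $V'$ is covered by $\exp(Cpr^{-2}\ell^6)$ balls of radius $r/\sqrt p$. The covering estimate follows.

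\section{Proof of Theorem \ref{thm:main}(\emph{c})}\label{sec:c}

For large $|t|$, part (c) will follow from \eqref{eq:tilt} and \eqref{eq:real}. For smaller $|t|$ the $O(1)$ term in \eqref{eq:tilt} is too crude, and we need the function $M_\theta(\zeta)=\E e^{\zeta\ip X\theta}$ at complex points.

We use two results of \cite[Theorem 1.1 and Section 1]{BKL26}. There is a universal constant $C_0\ge1$ such that for every isotropic log-concave $X$, every locally Lipschitz $F$ with $\E F(X)^2<\infty$, every $m\ge1$ and every $v\in\R^d$,
\begin{equation}\label{eq:KLS}
\var F(X)\le C_0\E|\nabla F(X)|^2,\qquad\Big\|\frac1{m!}\nabla^{m+1}\Lambda(0)(v,\cdot,\dots,\cdot)\Big\|_{\HS}^2\le C_0^m|v|^2.
\end{equation}
Write $\Lambda_\theta'(x)=\sum_{k\ge1}b_k(\theta)x^k$ near $0$, so that $b_1=1$. For $m\ge2$ put
\[
P_{\theta,m}(\zeta)=\sum_{k=1}^{m-1}b_k(\theta)\zeta^k,\qquad r_{\theta,m}(\zeta)=M_\theta'(\zeta)-P_{\theta,m}(\zeta)M_\theta(\zeta).
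\]
We only consider those $\zeta$ for which $M_\theta(2\re\zeta)<\infty$.

The proof of the next lemma uses a cumulant expansion of the kind found in \cite{B86}. Its remainder is bounded by iterating the Poincar\'e inequality. The polynomials that appear in it are the Taylor coefficients of exponential tilts, which are also central to \cite{BKL26,SZ26}.

\begin{lemma}\label{lem:pack}
Let $m\ge2$ and $\delta>0$. Consider the following two conditions on a unit vector $\theta$:
\begin{enumerate}[(i)]
\item $|b_m(\theta)|^2\le2C_0^m\delta^{m-1}$;
\item $|r_{\theta,m}(\zeta)|^2\le2d\,(C_0\delta|\zeta|^2)^mM_\theta(2\re\zeta)$ for all $\zeta$.
\end{enumerate}
If $\delta\ge1$, both hold for every $\theta$. If $\theta_1,\dots,\theta_N$ are unit vectors with $|\ip{\theta_i}{\theta_j}|\le\delta$ for $i\ne j$, and $N\ge d\delta^{-m}$, then each of the two conditions holds for at least one $\theta_j$.
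\end{lemma}
\begin{proof}
(i) The case $\delta\ge1$ is contained in \eqref{eq:KLS}. Let $T=\nabla^{m+1}\Lambda(0)/m!$ and $S=\sum_j\theta_j\otimes\theta_j$. Let $(e_i)$ be an orthonormal eigenbasis of $S$ with eigenvalues $\sigma_i$. Negative powers of $S$ are taken on its range. For suitable signs,
\[
\sum_j|b_m(\theta_j)|=\Big\langle T(S^{1/4}\cdot,S^{1/4}\cdot,\cdot,\dots,\cdot),\ \sum_j\pm(S^{-1/4}\theta_j)^{\otimes2}\otimes\theta_j^{\otimes(m-1)}\Big\rangle.
\]
By the symmetry of $T$ and \eqref{eq:KLS}, the first tensor has squared norm
\[
\sum_{i,k}\sqrt{\sigma_i\sigma_k}\,\|T(e_i,e_k,\cdot,\dots,\cdot)\|_{\HS}^2\le\sum_i\sigma_i\|T(e_i,\cdot,\dots,\cdot)\|_{\HS}^2\le C_0^mN.
\]
We have $\sum_{i,j}\ip{S^{-1/2}\theta_i}{\theta_j}^2=\tr S=N$ and $\sum_j\ip{S^{-1/2}\theta_j}{\theta_j}^2\le\sum_j\ip{S^{-1}\theta_j}{\theta_j}\le d$. So the second tensor has squared norm at most
\[
\sum_{i,j}\ip{S^{-1/2}\theta_i}{\theta_j}^2|\ip{\theta_i}{\theta_j}|^{m-1}\le N\delta^{m-1}+d\le2N\delta^{m-1}.
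\]
The Cauchy--Schwarz inequality gives the claim.

(ii) Let $Y=\ip X\theta$, and define polynomials $q_k$ by $e^{xy}/M_\theta(x)=\sum_{k\ge0}q_k(y)x^k$. Then $q_0=1$, and for $k\ge1$
\[
q_k'=q_{k-1},\qquad\E q_k(Y)=0,\qquad\E Yq_k(Y)=b_k(\theta).
\]
Hence the function $F(y)=e^{\zeta y}-M_\theta(\zeta)\sum_{k<m}\zeta^kq_k(y)$ satisfies $\E F^{(k)}(Y)=0$ for $0\le k<m$, and
\[
\E YF(Y)=r_{\theta,m}(\zeta),\qquad\E|F^{(m)}(Y)|^2=|\zeta|^{2m}M_\theta(2\re\zeta).
\]
Suppose that (ii) fails for every $\theta_j$, at a point $\zeta_j$, which is necessarily nonzero. Multiplying the corresponding functions by complex numbers, we obtain $F_j$ with
\[
\E|F_j^{(m)}(\ip X{\theta_j})|^2=1,\qquad\E\ip X{\theta_j}F_j(\ip X{\theta_j})>(2dC_0^m\delta^m)^{1/2}.
\]
The field $\Phi(x)=\sum_jF_j(\ip x{\theta_j})\theta_j$ and all its derivatives of order less than $m$ have mean zero. Applying the Poincar\'e inequality $m$ times, coordinate by coordinate, we get
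\[
2dC_0^m\delta^mN^2<|\E\ip X{\Phi(X)}|^2\le dC_0^m\E\|\nabla^m\Phi(X)\|_{\HS}^2\le dC_0^m\sum_{i,j}|\ip{\theta_i}{\theta_j}|^{m+1}.
\]
For $N=1$ and $\delta\ge1$ this is false. For $\delta<1$ the last sum is at most $N+N^2\delta^{m+1}\le2N^2\delta^m$, which is again a contradiction.
\end{proof}

\begin{proposition}\label{prop:complex}
There is a norm $\|\cdot\|_{(c)}$ with $\E\|G\|_{(c)}\le C\sqrt\ell$ such that for all unit vectors $\theta$, all $m\ge2$ and all $\zeta$,
\[
|b_m(\theta)|^2\le\big(\sqrt m\,\|\theta\|_{(c)}\big)^{m-1},\qquad|r_{\theta,m}(\zeta)|^2\le d\big(\sqrt m\,\|\theta\|_{(c)}|\zeta|^2\big)^mM_\theta(2\re\zeta).
\]
\end{proposition}
\begin{proof}
Fix $m$. For each power of two $\delta\in[1/d,1)$ and each of the conditions (i), (ii), choose a maximal set of unit vectors which violate that condition and have pairwise inner products at most $\delta$ in absolute value. Let $\mc U_m$ be the union of these sets and $\{0\}$. By Lemma \ref{lem:pack} we have $|\mc U_m|\le d^{3m}$. Define
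\[
\nu(v)=\frac{|v|}d+\sup_{m\ge2}\ \max_{u\in\mc U_m}\frac{|\ip uv|}{\sqrt m}.
\]
For $v=G$ the supremum exceeds $x$ with probability at most $2\sum_{m\ge2}(d^3e^{-x^2/2})^m$. Hence $\E\nu(G)\le C\sqrt\ell$.

Given $\theta$ and $m$, let $\delta$ be the smallest integer power of two with $\delta\ge\sqrt m\,\nu(\theta)$. Then $\theta$ satisfies (i) and (ii). For $\delta\ge1$ this is part of Lemma \ref{lem:pack}. For $\delta<1$ it follows from maximality, since $\delta\ge1/d$ and $|\ip\theta u|\le\delta$ for all $u\in\mc U_m$. As $\delta\le2\sqrt m\,\nu(\theta)$, we can take $\|\cdot\|_{(c)}=4C_0^2\nu$.
\end{proof}

The highest frequencies are handled by log-concavity. We write $\hat g(\xi)=\int e^{i\xi y}g(y)\dd y$.

\begin{lemma}\label{lem:smooth}
Let $g$ be a log-concave probability density on $\R$, and let $\Xi$ exceed a suitable universal constant. If
\[
\int_{-\Xi}^\Xi|\hat g(\xi)-e^{-\xi^2/2}|\dd\xi\le\Xi^{-2},
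\]
then $|g(0)-\varphi(0)|\le C\Xi^{-2}$.
\end{lemma}
\begin{proof}
Fix an even Schwartz probability density $k$ with $\hat k$ supported in $[-1,1]$. Let $k_\Xi(y)=\Xi k(\Xi y)$ and $h=g-\varphi$. By Fourier inversion, $|h*k_\Xi|\le\Xi^{-2}$.

Along any sequence of such densities with $\Xi\to\infty$, we therefore have $g\to\varphi$ weakly. For log-concave densities this implies uniform convergence \cite[Proposition 2]{CS10}. So for large $\Xi$ we have $g\le1$ on $\R$ and $g\ge c$ on $[-3,3]$. The concave function $\log g$ is then $C$-Lipschitz on $[-2,2]$, and hence $g''\le C$ there in the sense of distributions. Since $h$ is bounded, it follows that
\begin{equation}\label{eq:semi}
h(y+x)+h(y-x)-2h(y)\le Cx^2,\qquad|y|\le1,\ x\in\R.
\end{equation}

Integrating \eqref{eq:semi} against $k_\Xi(x)$ shows that $\tilde h=h+C'\Xi^{-2}$ is nonnegative on $[-1,1]$ for a suitable $C'$. This gives the lower bound on $g(0)$. For $|x|\le1/\Xi$, \eqref{eq:semi} and $\tilde h(2x)\ge0$ give $2\tilde h(x)\ge\tilde h(0)-C\Xi^{-2}$. Since $\int_{|x|>1}k_\Xi\le C\Xi^{-2}$, we obtain
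\[
C\Xi^{-2}\ge(\tilde h*k_\Xi)(0)\ge c\,\tilde h(0)-C\Xi^{-2},
\]
which gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Fix a unit vector $\theta$ and $t\in\R$, and put
\[
\beta=\|\theta\|_{(a)}+\sqrt\ell\,\|\theta\|_{(c)}\ge d^{-1/2},\qquad\rho=1+|t|,\qquad\e=\beta\rho^3.
\]
We shall find universal constants $c_1,C>0$ such that
\begin{equation}\label{eq:final}
\beta\rho\le c_1\quad\Longrightarrow\quad\Big|\log\frac{f_\theta(t)}{\varphi(t)}\Big|\le C\e.
\end{equation}
A large constant multiple of $\|\cdot\|_{(a)}+\sqrt\ell\,\|\cdot\|_{(c)}$ then satisfies (a), (b) and (c), and its Gaussian mean is at most $C\ell^3$. Below, $c_0$ is a small universal constant, and $c_1$ is chosen after $c_0$.

\medskip
\emph{Case 1: $\e\le c_0$.} Let
\[
m=\lceil10\rho^2\ell\rceil,\qquad\rho_1=\frac1{20\sqrt{\beta\rho}}.
\]
Then $2\rho\le\rho_1\le d^{1/4}$ and $\sqrt m\,\|\theta\|_{(c)}\rho_1^2\le4\beta\rho\rho_1^2=10^{-2}$. We drop the indices $\theta$ and $m$ from $M$, $P$ and $r$. Proposition \ref{prop:complex} and \eqref{eq:subg} give
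\begin{equation}\label{eq:rem}
|r(\zeta)|\le\sqrt d\,10^{-m}e^{1+6\rho^2}\le d^{-2}\qquad\text{for }|\zeta|\le\rho_1,\ |\re\zeta|\le\rho.
\end{equation}
For $|\zeta|\le\rho_1$ and $2\le k<m$, the same proposition gives $|b_k\zeta^k|\le10^{1-k}|\zeta|$. For $5\le k<m$ it also gives $|b_k\zeta^k|\le k\beta^2|\zeta|^510^{5-k}$. Thus
\begin{equation}\label{eq:P1}
|P(\zeta)-\zeta|\le|\zeta|/9,\qquad\sum_{k=5}^{m-1}|b_k\zeta^k|\le C\beta^2|\zeta|^5\qquad\text{for }|\zeta|\le\rho_1.
\end{equation}

The coefficients $b_2,b_3,b_4$ are controlled by \eqref{eq:real}. For real $|x|\le\rho$ we have $M(x)\ge1$, so $|P(x)-\Lambda_\theta'(x)|\le d^{-2}$. By \eqref{eq:real}, \eqref{eq:P1} and $\beta^2\rho^5\le\beta\rho^2$,
\[
|b_2x^2+b_3x^3+b_4x^4|\le C\beta\rho^2,\qquad|x|\le\rho.
\]
All norms on the space of polynomials of degree at most four are equivalent, so $|b_k|\rho^k\le C\beta\rho^2$ for $k=2,3,4$. Consequently
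\begin{equation}\label{eq:P2}
|P(\zeta)-\zeta|\le C\beta\rho^2(1+|\zeta|/\rho)^5,\qquad|\zeta|\le\rho_1.
\end{equation}
Put $\eta(\xi)=P(t+i\xi)-(t+i\xi)$ for $|\xi|\le\rho_1/2$. Then
\begin{equation}\label{eq:eta}
|\eta(\xi)|\le C\beta\rho^2(1+|\xi|)^5,\qquad|\eta(\xi)|\le1+|\xi|/2.
\end{equation}
For the second bound we used \eqref{eq:P2} when $|\xi|\le\rho$ and \eqref{eq:P1} when $|\xi|>\rho$.

Consider the log-concave probability density $g(y)=e^{t(t+y)}f_\theta(t+y)/M(t)$. We have $\hat g(\xi)=e^{-it\xi}M(t+i\xi)/M(t)$, so by \eqref{eq:rem}
\[
\hat g'(\xi)=(-\xi+i\eta(\xi))\,\hat g(\xi)+O(d^{-2}),\qquad\hat g(0)=1.
\]
For $\xi\ge0$ the real part of $-\xi+i\eta(\xi)$ is at most $1-\xi/2$, whose integral over any subinterval of $[0,\infty)$ is at most $1$. Variation of constants therefore gives
\[
\hat g(\xi)=\exp\Big(-\frac{\xi^2}2+i\int_0^\xi\eta\Big)+O(d^{-2}\xi),\qquad0\le\xi\le\rho_1/2.
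\]
Using \eqref{eq:eta}, the inequality $|e^x-1|\le|x|e^{|x|}$ and $\hat g(-\xi)=\overline{\hat g(\xi)}$, we obtain
\[
|\hat g(\xi)-e^{-\xi^2/2}|\le C\beta\rho^2(1+|\xi|)^6e^{|\xi|-\xi^2/4}+Cd^{-2}|\xi|,\qquad|\xi|\le\rho_1/2.
\]
The integral of the right side over this interval is at most $C\beta\rho^2$.

Take $\Xi=c(\beta\rho^2)^{-1/2}$, with $c$ so small that $\Xi\le\rho_1/2$ and the last integral is at most $\Xi^{-2}$. If $c_0$ is small, then $\Xi$ is large, and Lemma \ref{lem:smooth} gives $g(0)=\varphi(0)\exp(O(\beta\rho^2))$. Since $f_\theta(t)=e^{\Lambda_\theta(t)-t^2}g(0)$, inequality \eqref{eq:final} follows from \eqref{eq:real}.

\medskip
\emph{Case 2: $\e>c_0$ and $\beta\rho\le c_1$.} By \eqref{eq:real}, for $|x|\le3\rho$ we have
\[
|\Lambda_\theta'(x)-x|\le40\beta\rho^2\le\rho,\qquad\Lambda_\theta(x)=\frac{x^2}2+O(\e).
\]
So there is $x$ with $\Lambda_\theta'(x)=t$ and $|x-t|\le40\beta\rho^2$. For this $x$ we get $\Lambda_\theta(x)-xt=-t^2/2+O(\e)$. In view of \eqref{eq:tilt} and $\e>c_0$, it remains to show that $\sigma^2=\Lambda_\theta''(x)$ satisfies $|\log\sigma|\le C(1+\e)$.

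Let $Y$ be the centered log-concave variable whose density appears just before \eqref{eq:tilt}. It has variance $\sigma^2$, and for $|h|\le\rho$
\begin{equation}\label{eq:last}
\log\E e^{hY}=\Lambda_\theta(x+h)-\Lambda_\theta(x)-th=\frac{h^2}2+O(\e).
\end{equation}
Taking $h=\pm1$ gives $1+\sigma^2/2\le\E\cosh Y\le e^{C(1+\e)}$, which is the upper bound on $\sigma$.

For the lower bound, Borell's lemma gives $\log\E e^{hY}\le1$ for $|h|\le c/\sigma$. By \eqref{eq:last}, the number $h=\min(\rho,c/\sigma)$ therefore satisfies $h^2\le2+C\e$. We have $c_0<\e\le c_1\rho^2$, so $2+C\e<\rho^2$ if $c_1$ is small enough. Hence $h=c/\sigma$, and $\sigma^{-2}\le C(1+\e)$. This proves \eqref{eq:final}.
\end{proof}

\end{document}
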